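# A Tangent-Line Proof for Lazy Online Learning with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lazy learner of Kveton, Yu, Theocharous, and Mannor, an exponentially weighted forecaster that may change its expert once every $L$ steps. Suppose that rewards lie in $[0,1]$, the initial weights are equal, the opponent is oblivious, and each of $N$ experts violates at most $x$ constraints, defined on windows of $\tau$ steps. Their theorem bounds the expected regret over $T$ steps by $\log(N)/\eta+\eta TL/2$, where $\eta$ is the learning rate. It bounds the number of violations by $Nx+U\tau$, where $U$ counts switches. We give a self-contained proof with the same constants. Its only estimate of the exponential is one application of $e^u\ge 1+u$. It needs no prior regret theorem, Hoeffding lemma, or second-order Taylor bound.

## Introduction

Prediction with expert advice (Littlestone & Warmuth 1994; Cesa-Bianchi & Lugosi 2006) lets an agent compete with the best policy in a pool without modeling its environment. Constraints on recent costs complicate this task, because an agent that moves between feasible policies may itself become infeasible. Kveton *et al.* (2008a) addressed the difficulty by making such moves rare. Their main result, Proposition 1, bounds both the regret and the number of violated constraints.

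The second bound is a short count. The first is imported from a textbook theorem on exponential weights. The usual proofs of that theorem rest on a second-order upper bound on the exponential, which must be established separately.

We show that this ingredient can be removed. We write the weights at the start of a segment in terms of the weights at its end. In this direction a *lower* bound on the exponential is needed, and the tangent line

$$e^u\ge 1+u\qquad(u\in\mathbb R)\tag{1}$$

supplies it. The second-order term then comes from multiplying two linear factors. This recovers the original bounds for every learning rate and segment length, in the original setting of bounded rewards, equal initial weights, and an opponent that does not react to the current draw.

We begin with the problem and the known proofs. We then describe the learner, prove the proposition, and compare the argument with the simplest earlier one that we know.

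## Online constrained optimization

At each time $t=1,\dots,T$, an agent plays an action $\theta_t$, earns $r_t(\theta_t)\in[0,1]$, and pays $c_t(\theta_t)\in[0,1]$. The functions $r_t$ and $c_t$ are revealed afterwards. For an integer $\tau\ge1$, the *window* of time $t$ is

$$I_t=\{\max(1,t-\tau+1),\dots,t\}.$$

The constraint at time $t$ is $g_t(\theta)\le c_0$, where $g_t(\theta)$ averages the costs $c_s(\theta_s)$ over $s\in I_t$. The form of the average is immaterial. We use only that $g_t$ depends on $\theta$ through the actions in $I_t$.

The agent is advised by experts $\xi_1,\dots,\xi_N$, and expert $n$ recommends the action $\xi_n(t)$ at time $t$. The opponent is *oblivious*: rewards, costs, and advice are arbitrary, but do not depend on the agent's random draws. The original statement leaves this convention implicit. After the proof, we show how it can be relaxed and why it cannot be dropped.

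## Existing work

Mannor and Tsitsiklis (2006) studied online learning under constraints on long-run averages. Kveton *et al.* (2008a; 2008b) considered constraints over finite windows. The proof in the first of these papers treats each segment of $L$ steps as one round and then cites a regret bound from Cesa-Bianchi and Lugosi (2006).

Such bounds are commonly proved by telescoping the logarithms of the weights (Freund & Schapire 1997). What remains in each round is the difference between an exponential mean and an ordinary mean, called the *mixability gap* by de Rooij *et al.* (2014). The work lies in bounding this gap, and several methods are known.

**Hoeffding's lemma.** This is the method of Cesa-Bianchi and Lugosi (2006, Theorem 2.2), applied to segments of arbitrary lengths by Qiao and Wu (2026). It gives the sharper term $\eta TL/8$. The lemma is usually proved by bounding a second derivative and applying Taylor's theorem.

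**A quadratic bound.** The simplest earlier proof of the term $\eta TL/2$ that we know combines (1) with

$$e^{-z}\le 1-z+z^2/2\qquad(z\ge0).\tag{2}$$

See, for instance, the proof of Theorem 3.1 in Bubeck and Cesa-Bianchi (2012).

**An auxiliary learner.** One can analyze a learner that looks ahead and then bound its distance from the real learner (Kalai & Vempala 2005). György and Joulani (2021) use (1) to bound this distance, and theirs is the closest precedent for our use of the tangent line. Transcribed directly to segments, their argument gives $\eta TL$, which is too large by a factor of two. The auxiliary learner can also run in continuous time (Sorin 2009; Kwon & Mertikopoulos 2017), which requires interpolation and a discretization estimate.

We keep the standard telescoping, as well as the segments and the violation count of Kveton *et al.* Our contribution is the one-line estimate (5), which we have not found in earlier work.

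## Online learning with constraints

### Lazy learning

Fix a learning rate $\eta>0$ and an integer $L\ge1$. Split the time steps into consecutive segments of length $L$, the last of which may be shorter. The lazy learner operates as follows.

> Start with $w_0(n)=1$ for all $n$. At each time $t$:
>
> 1. If $t$ opens a segment, draw an expert $i_t$ with probabilities proportional to $w_{t-1}(1),\dots,w_{t-1}(N)$. Otherwise, keep $i_t=i_{t-1}$.
> 2. Play $\theta_t=\xi_{i_t}(t)$.
> 3. Set $w_t(n)=w_{t-1}(n)\exp[\eta\, r_t(\xi_n(t))]$ for all $n$.

A *switch* is a time $t\ge2$ with $i_t\ne i_{t-1}$. The only requirement on the experts is the following.

**Assumption 1.** *For each expert $n$, there are at most $x$ times $t\le T$ with $g_t(\xi_n)>c_0$.*

**Proposition 1** (Kveton *et al.* 2008a). *Let the rewards lie in $[0,1]$ and let the opponent be oblivious. For all $\eta>0$ and $L\ge1$, the lazy learner satisfies*

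$$\max_{n}\sum_{t=1}^T r_t(\xi_n(t))-\sum_{t=1}^T \mathbb E[r_t(\theta_t)]\le\frac{\log N}{\eta}+\frac{\eta TL}{2}.\tag{3}$$

*Under Assumption 1, every run with $U$ switches also satisfies*

$$\sum_{t=1}^T \mathbf 1_{[g_t(\theta)>c_0]}\le Nx+U\tau.\tag{4}$$

**Proof:** The regret never exceeds $T$, so for (3) we may assume $\eta L\le2$.

Consider a segment $S$ of length $\ell$, and let $p$ and $q$ be the normalized weights just before and just after it. Put

$$y_n=\eta\sum_{t\in S}\Big(r_t(\xi_n(t))-\frac12\Big),\qquad b=\frac{\eta\ell}{2},$$

so that $|y_n|\le b\le1$. By the update rule, $q_n=p_ne^{y_n-m}$, where $e^m=\sum_n p_ne^{y_n}$. Since $e^m$ is an average of numbers in $[e^{-b},e^b]$, we have $|m|\le b$. For every $n$,

$$
\begin{aligned}
p_n(1+y_n)&=q_n\,e^{m-y_n}(1+y_n)\\
&\ge q_n(1+m-y_n)(1+y_n)\\
&\ge q_n(1+m-2b^2).
\end{aligned}\tag{5}
$$

The first inequality uses (1) and $1+y_n\ge0$. The second holds because the two factors multiply to $1+m+my_n-y_n^2$.

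Summing (5) over $n$ gives $\sum_np_ny_n\ge m-2b^2$. Hence, for any expert $j$,

$$y_j-\sum_np_ny_n\;\le\; y_j-m+2b^2\;\le\;\log\frac{q_j}{p_j}+\frac{\eta^2L\ell}{2}.\tag{6}$$

Throughout $S$, the learner follows one expert drawn from $p$. The shifts by $\frac12$ cancel, so the left side of (6) is $\eta$ times the expected regret to $j$ on $S$.

Now add (6) over the segments. Their lengths sum to $T$. The logarithms telescope to at most $\log N$, because the normalized weight of $j$ starts at $1/N$ and ends at most at $1$. Dividing by $\eta$ proves (3).

For (4), each switch lies in at most $\tau$ windows, so at most $U\tau$ windows contain a switch. On any other window $I_t$, the learner copies a single expert $n$, and so $g_t(\theta)=g_t(\xi_n)$. By Assumption 1, these windows contribute at most $Nx$ violations. ∎

For example, take $L=\lceil\sqrt T\rceil$ and $\eta=T^{-3/4}$. For fixed $N$, the regret is $O(T^{3/4})$. Since $U\le T/L$, there are at most $Nx+\tau\sqrt T$ violations.

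### An illustrative example

Inequality (6) holds for every realized reward sequence. Obliviousness was used only to read its left side as an expected regret. The opponent may therefore choose the rewards and advice for each segment after seeing all earlier segments, provided that it does not see the current draw. The left side of (6) is then $\eta$ times a conditional expected regret, and (3) holds with an expectation around the maximum.

If the opponent can react within a segment, the bound fails.

**Example 1.** *Let $N=L=2$, let $T$ be even, and let the experts recommend two different constant actions. On the first step of each segment, both actions earn $0$. On the second, the action just played earns $0$ and the other earns $1$. The learner earns nothing, while some expert earns at least $T/4$. For $\eta=T^{-1/2}$, the right side of (3) is only $(1+\log2)\sqrt T$.*

The restriction on the opponent thus belongs to the proposition itself, whatever proof is used. This obstacle to learning with few switches is well known (Altschuler & Talwar 2018).

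### Comparison with the standard proof

In our notation, the proof based on (2) passes to the losses $z_n=b-y_n\in[0,2b]$ and argues that

$$m-b=\log\sum_np_ne^{-z_n}\le\sum_np_ne^{-z_n}-1\le-\sum_np_nz_n+2b^2.$$

It then telescopes as we do. Its first inequality is (1). Its second is (2), which needs its own proof, by Taylor's theorem or by integration.

Estimate (5) reaches the same conclusion from (1) alone. In place of (2), it uses the expansion of a product and two immediate observations: the regret is at most $T$, and an average lies between its extremes. It introduces no auxiliary learner. If (2) is granted without proof, the two arguments have similar length. The simplification is that one of the two analytic inequalities is no longer needed, and the constant is unchanged.

## Conclusions

For bounded rewards and an oblivious opponent, the guarantees of the lazy learner follow from one tangent line, a telescoping sum, and a count of windows. The proof covers every learning rate and segment length and retains the constants of Kveton *et al.* It does not give the sharper term $\eta TL/8$ available from Hoeffding's lemma. Whether an equally short algebraic argument attains that constant is a natural next question.
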